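\documentclass[journal,12pt,onecolumn,draftclsnofoot,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\LSI}{\mathrm{LSI}}

\begin{document}

\title{Entropy-Rate Thresholds for Conditional Mutual Information Estimation with Mixed Variables under Lipschitz and Log-Sobolev Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
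\maketitle

\begin{abstract}
Studies that use conditional mutual information to adjust for confounding often condition on a long list of discrete and continuous variables. Nearest-neighbor estimates degenerate in this situation. This paper asks how much of the difficulty is unavoidable. Suppose that the $d$ conditioning variables come from a known stationary ergodic process and that, given the discrete variables, the continuous ones are bounded and satisfy a log-Sobolev inequality with constant $o(d/\log d)$. Suppose also that the conditional density of the pair of interest lies in a fixed compact family and is Lipschitz in the continuous variables. With $n=e^{Rd}$ observations, we find the limit of the minimax error at every rate $R$ outside a sequence of critical values. The limit is a step function of $R/h$, where $h$ is the entropy rate of the discrete variables alone, and its values are errors of best polynomial approximation. Under a mild richness condition on the family, consistent estimation is possible exactly when $R\ge h$, and the threshold for testing conditional independence is $3h/4$. Under a stronger log-Sobolev condition and Lipschitz continuity in the maximum norm, an estimator that does not know the process is consistent for $R>h$, and needs only $n/\log d\to\infty$ when there are no discrete variables. By contrast, the Mesner--Shalizi estimator with a slowly growing number of neighbors is inconsistent at every exponential rate when the continuous variables are independent and uniform.
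\end{abstract}

\section{Introduction}

Conditional mutual information (CMI), written $I(X;Y|Z)$, measures the dependence that remains between $X$ and $Y$ once $Z$ is accounted for. In health and social research, $Z$ is usually a long list of covariates. Some are categorical, some are continuous, and some, like a laboratory value with a detection limit, are partly each. Mesner and Shalizi \cite{MS} gave a nearest-neighbor estimator for such data. They also showed how its value can shrink to zero when the list grows and the sample size stays fixed. They attributed this to the positive entropy rate of $Z$ and called for algorithms that take it into account. Two questions follow. How many observations does their estimator need when $Z$ has $d$ coordinates? How many does the best possible method need?

The two answers involve different entropy rates. We take $Z$ from a stationary ergodic process and assume that the conditional density of $(X,Y)$ ranges over a fixed compact family and is Lipschitz in the continuous part of $Z$, with a constant that does not grow with $d$. For the nearest-neighbor estimator, with positive densities and a slowly growing number of neighbors, the critical sample size is $e^{h_Zd}$. Here $h_Z$ is the entropy rate of the whole process, which is infinite for independent continuous variables. For the best method the critical size is $e^{h_Sd}$, where $h_S$ is the entropy rate of the discrete part alone. This second statement holds when the law of $Z$ is known, the family is not degenerate, and the continuous part satisfies a log-Sobolev inequality with constant $o(d/\log d)$.

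Under the same assumptions we find the limiting minimax error below the threshold, apart from a sequence of critical rates. It does not depend on the continuous variables at all. We also show that conditional independence can be tested earlier, from $e^{3h_Sd/4}$ observations on. Finally, under a stronger log-Sobolev condition and smoothness in the maximum norm, we give an estimator that needs no knowledge of the law of $Z$. If there are no discrete variables, it is consistent as soon as $n/\log d\to\infty$, and this condition is necessary in nondegenerate models.

\section{Background}

\subsection{Information for Mixed Variables}

Let $X$ and $Y$ take values in fixed compact subsets $\cX$ and $\cY$ of Euclidean spaces. Fix probability measures $\mu_X$ and $\mu_Y$ with these supports, and put $\mu=\mu_X\times\mu_Y$. Each may combine point masses with a continuous part. Let $\Theta$ be a nonempty set of continuous probability densities with respect to $\mu$, compact in the supremum norm. Examples are the set of all laws on a finite alphabet and the set of all densities with a given Lipschitz bound. A density $\theta$ with marginals $\theta_X,\theta_Y$ has mutual information
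\[
\iota(\theta)=\int\theta\log\theta\,d\mu-\int\theta_X\log\theta_X\,d\mu_X-\int\theta_Y\log\theta_Y\,d\mu_Y .
\]
Each term is bounded and uniformly continuous, in the supremum norm, on any uniformly bounded set of densities. For some lower bounds we must exclude degenerate families.

\begin{defn}
$\Theta$ is \textbf{rich} if there are nonzero continuous functions $a(x)$ and $b(y)$, bounded by one and with mean zero under $\mu$, such that $1+\alpha a+\beta b+\gamma ab\in\Theta$ whenever $|\alpha|,|\beta|,|\gamma|\le1/4$.
\end{defn}

Let $(S_j,U_j)_{j\ge1}$ be a stationary ergodic process in which the \emph{label} $S_j$ lies in a finite set and $U_j\in[0,1]$. A categorical variable has constant $U_j$, a continuous variable has constant $S_j$, and a zero-inflated variable uses both. The conditioning vector $Z=(S,U)$ consists of the first $d\ge2$ terms. Write $p(s)=\P(S=s)$, and write $P_s$ for the law of $U$ given $S=s$.

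Let $h_S$ be the entropy rate of the labels. The Shannon--McMillan theorem \cite{Gray} states that
\begin{equation}\label{aep}
-d^{-1}\log p(S)\to h_S\quad\text{in probability},
\end{equation}
and the same holds for any finite-valued stationary ergodic process. Cutting $[0,1]$ at finitely many points that are not atoms of $U_1$ turns $(S_j,U_j)$ into such a process. Let $h_Z\in[h_S,\infty]$ be the supremum of the resulting entropy rates. This is the Kolmogorov--Sinai entropy of the process.

Fix $L>0$. For $q\in\{2,\infty\}$, the model $\cQ_q$ consists of all choices of a conditional density $\theta_{s,u}\in\Theta$ for $(X,Y)$ given $Z=(s,u)$ such that
\[
\|\theta_{s,u}-\theta_{s,u'}\|_\infty\le L\|u-u'\|_q\qquad\text{for all }s\text{ and all }u,u'\in[0,1]^d .
\]
Different label vectors are unrelated, as is natural for the zero-one metric. We have $\cQ_\infty\subseteq\cQ_2$, and $\cQ_\infty$ matches the metric used in \cite{MS}. Neither model limits the number of coordinates that matter. For instance, $\cQ_\infty$ allows dependence on the mean, median or maximum of all of them.

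In both models $I(X;Y|Z)=\E\,\iota(\theta_Z)$. Given $n$ independent observations $(X^i,Y^i,S^i,U^i)$, the \emph{risk} of an estimator $\hat I$ is $\sup_{\cQ_q}\E|\hat I-I(X;Y|Z)|$. Its infimum over estimators is $\cR_q$. The process is fixed in this definition, so the estimators in the infimum may use the law of $Z$. All limits are taken as $d\to\infty$, with $n=n_d$ and with $\Theta$ and $L$ fixed. Consistency means that the risk tends to zero.

\subsection{Log-Sobolev Conditions}\label{lsi}

Some condition must prevent $U$ from being discrete itself. A law $P$ on $\R^d$ satisfies the log-Sobolev inequality $\LSI(K)$ if
\[
\Ent_P(g^2):=\int g^2\log\frac{g^2}{\int g^2dP}\,dP\le2K\int\|\nabla g\|_2^2\,dP
\]
for every bounded $C^1$ function $g$ with bounded gradient.

\begin{asm}\label{A1}
Every $P_s$ satisfies $\LSI(K_d)$, where $K_d\ge1$ and $K_d=o(d/\log d)$.
\end{asm}

\begin{asm}\label{A2}
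There is a $K\ge1$, not depending on $d$, such that every $P_s$ satisfies $\LSI(K)$ after conditioning on any product of intervals of positive probability.
\end{asm}

Assumption~\ref{A2} implies Assumption~\ref{A1}. Examples are given in \S\ref{examples}. We use the following standard facts \cite{BGL,Caffarelli}.
\begin{enumerate}
\item $\LSI(K)$ implies the Poincar\'e inequality $\Var_P(g)\le K\int\|\nabla g\|_2^2dP$.
\item A product of laws satisfying $\LSI(K)$ satisfies $\LSI(K)$. Convolution with $N(0,\sigma^2I)$ adds at most $\sigma^2$ to the constant. An $\ell$-Lipschitz map multiplies it by at most $\ell^2$.
\item A density on a subinterval of $[0,1]$ whose supremum is at most $c$ times its infimum satisfies $\LSI(c)$. A standard Gaussian law conditioned on a convex set satisfies $\LSI(1)$.
\end{enumerate}

\subsection{Earlier Estimators and Bounds}

\subsubsection{Mesner and Shalizi estimator}

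Use the maximum metric, with the zero-one distance on labels. Let $\rho_i$ be the distance from observation $i$ to its $k$th nearest neighbor. For $W\in\{XYZ,XZ,YZ,Z\}$, let $n_{W,i}$ count the other observations at distance at most $\rho_i$ in the coordinates $W$. The estimator of \cite{MS} is $\hat I_{\rm MS}=\max\{n^{-1}\sum_i\xi_i,0\}$, where
\[
\xi_i=\log n_{XYZ,i}-\log n_{XZ,i}-\log n_{YZ,i}+\log n_{Z,i},
\]
except that the digamma function $\psi$ replaces $\log$ when $n_{XYZ,i}=k$. It descends from estimators for continuous data \cite{KSG,FP} and for mixed data \cite{GKOV,RAVK}. Later variants are compared in \cite{Popescu}. Other sample-size limitations of nearest-neighbor mutual information estimates are studied in \cite{GVG,GW}. Our analysis of the radius $\rho_i$ follows the local entropy argument of Brin and Katok \cite{BK}.

\subsubsection{Discrete conditioning variables}

The duality between polynomial approximation and priors with matching moments is a standard tool for estimating functionals \cite{LNS}, including entropy \cite{WY}. Lower bounds that count repeated observations appear in \cite{RRSS}. For binary $X$ and $Y$, Canonne, Diakonikolas, Kane and Stewart \cite{CDKS} test conditional independence with a statistic of degree four, and they match three moments in their lower bound. At fixed accuracy, their sample size is of order $M^{6/7}$ for the worst law of $Z$ on $M$ points. Our exponent $3/4$ uses the same two degrees. It is smaller because the typical label vectors of an ergodic process are nearly equiprobable on the exponential scale.

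\subsubsection{Continuous conditioning variables}

Without smoothness, conditional independence has no uniformly valid test with nontrivial power \cite{SP}, and no consistent test with pointwise level \cite{Sutherland}. With smoothness, minimax testing rates are known in fixed dimension \cite{NBW}, and fast estimation is known when the number of derivatives grows with $d$ \cite{JGK}. These results do not describe Lipschitz models as $d\to\infty$.

Our upper bounds rest on two approximation lemmas. Lemma~\ref{kernel} reproduces all Euclidean Lipschitz functions by one kernel of size $d^{O(K)}$, using only $\LSI(K)$. For Gaussian laws, approximation with polynomial complexity follows from Hermite expansions. Bizeul and Klartag \cite{BiK} study polynomial methods under log-concave laws. Our proof uses no polynomials. It combines a mixing argument of Diaconis and Saloff-Coste \cite{DSC} with a spectral cutoff in the spirit of \cite{ABS}. The statistic built from the kernel has the chain form used in \cite{Robins,KV}.

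Lemma~\ref{junta} approximates a function that is Lipschitz in the maximum norm by a function of boundedly many coordinates. Austin \cite{Austin} proved this for products of connected spaces, building on Friedgut's theorem \cite{Friedgut}. Related extensions are \cite{Bouyrie,KLMM}. Our version allows dependent coordinates, and its key step is modeled on Talagrand's $L^1$--$L^2$ inequality \cite{Talagrand}.

\section{Proposed Information Estimators}

\subsection{The Chain Estimator}\label{chain}

Let $\cP_m$ be the linear span of the functions
\begin{equation}\label{mono}
\theta\mapsto\prod_{l=1}^m\int\phi_l\,\theta\,d\mu ,
\end{equation}
where the $\phi_l$ are continuous on $\cX\times\cY$ and $|\phi_l|\le1$. These are the polynomials of degree at most $m$ on $\Theta$. Define
\[
E_m=\inf_{F\in\cP_m}\ \max_{\theta\in\Theta}|\iota(\theta)-F(\theta)| .
\]
To estimate CMI, we replace $\iota$ by a nearly best polynomial and estimate the mean of each of its terms. For the term \eqref{mono}, the target is
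\[
T=\E\prod_{l=1}^mf_l(Z),\qquad f_l(z)=\E[\phi_l(X,Y)\mid Z=z].
\]
Choose $\eps,p_0\in(0,1]$. Let $G_s(u,u')$ be the kernel that Lemma~\ref{kernel} provides for $P_s$ and $\eps$. Define $\hat T$ as the average, over ordered $m$-tuples of distinct observations, of
\begin{equation}\label{psi}
\Psi=\frac{\mathbf 1\{S^1=\dots=S^m,\ p(S^1)\ge p_0\}}{p(S^1)^{m-1}}\ \prod_{l=1}^m\phi_l(X^l,Y^l)\prod_{l=1}^{m-1}G_{S^1}(U^l,U^{l+1}).
\end{equation}
The observations in a tuple must have equal labels, but their continuous coordinates need not be close. This estimator uses the law of $Z$.

\subsection{The Selection Estimator}

The second estimator uses neither the law of $Z$ nor $\Theta$, $L$ or $K$. For each integer $t\ge1$, fix partitions of $\cX$ and of $\cY$ into at most $t$ Borel sets, with diameters tending to zero as $t\to\infty$. Let $X_t$ and $Y_t$ be the quantized variables. For $J\subseteq\{1,\dots,d\}$, let $C_{J,t}$ be the cell containing $(U_j)_{j\in J}$ in the grid of side $1/t$.

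Group the observations by label vector, and treat a group of size $N$ as follows.
\begin{enumerate}
\item Let $t$ be the largest positive integer with $t^{t+8}\le N/\log d$, or $t=1$ if there is none.
\item Among sets with $|J|\le t$, choose $\hat J$ to minimize the empirical conditional entropy of $(X_t,Y_t)$ given $C_{J,t}$.
\item Compute the empirical CMI of $X_t$ and $Y_t$ given $C_{\hat J,t}$.
\end{enumerate}
The estimate $\hat I_{\rm sel}$ is the average of these values with weights $N/n$.

\subsection{Consistency Thresholds}

The main result gives the limiting error of the best estimator.

\begin{thm}\label{main}
Suppose Assumption~\ref{A1} holds, $q\in\{2,\infty\}$, and $d^{-1}\log n\to R\in(0,\infty)$.
\begin{enumerate}
\item If $m\ge1$ is an integer and
\[
\frac{m-1}{m}\,h_S<R<\frac{m}{m+1}\,h_S,
\]
then $\cR_q\to E_m$.
\item If $R\ge h_S$, then $\cR_q\to0$.
\item If $\Theta$ is rich, then every $E_m$ is positive, and $\cR_q\to0$ if and only if $R\ge h_S$.
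\end{enumerate}
\end{thm}
See App.~\ref{pfmain} for the proof. The limit does not depend on $L$, $q$ or the law of the continuous variables. Deciding whether the CMI vanishes is exponentially cheaper than estimating it.

\begin{thm}\label{test}
Make the assumptions of Theorem~\ref{main}, and let $\Theta$ be rich. Within $\cQ_q$, consider testing $I(X;Y|Z)=0$ against $I(X;Y|Z)\ge\delta$, with the law of $Z$ known.
\begin{enumerate}
\item If $R>3h_S/4$, then for every $\delta>0$ there are tests whose two worst-case error probabilities tend to zero.
\item There is a $\delta>0$, depending only on $\Theta$, such that if $R<3h_S/4$, the sum of these probabilities has lower limit at least one for every sequence of tests.
\end{enumerate}
\end{thm}
See App.~\ref{pftest} for the proof. In the smaller model, rates above $h_S$ are attained without knowing the law of $Z$, and the cost of the continuous variables is only logarithmic.

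\begin{thm}\label{sel}
Suppose Assumption~\ref{A2} holds.
\begin{enumerate}
\item The risk of $\hat I_{\rm sel}$ over $\cQ_\infty$ tends to zero whenever $np(S)/\log d\to\infty$ in probability. In particular, it does so if $d^{-1}\log n\to R>h_S$.
\item Suppose that the labels are constant, $\Var(U_1)>0$, and $\Theta$ is rich. Then $\cR_\infty\to0$ if and only if $n/\log d\to\infty$.
\end{enumerate}
\end{thm}
See App.~\ref{pfsel} for the proof. The last theorem shows that nearest neighbors are governed by $h_Z$ instead. It needs no log-Sobolev condition.

\begin{thm}\label{knn}
Let $k<n$, $k\to\infty$, $\log k=o(d)$, and $d^{-1}\log n\to R\in[0,\infty]$. In parts 1 and 2, suppose that the densities in $\Theta$ are strictly positive.
\begin{enumerate}
\item If $R>h_Z$ or $R=\infty$, the risk of $\hat I_{\rm MS}$ over $\cQ_\infty$ tends to zero.
\item If $R<h_Z$, there is an $r>0$, depending only on $R$ and the process, with the following property. If $\cX$ and $\cY$ have diameter at most $r$, then $\sup_{\cQ_\infty}\E\hat I_{\rm MS}\to0$, whatever the true CMI.
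\item Suppose that the $U_j$ are independent, uniform, and independent of the labels, and that $\Theta$ is rich. For every finite $R$, the risk of $\hat I_{\rm MS}$ over $\cQ_\infty$ has positive lower limit. No restriction on diameters is needed.
\end{enumerate}
\end{thm}
See App.~\ref{pfknn} for the proof.

Part 2 extends the collapse described in \cite[Theorem 3.3]{MS} to exponentially large samples. Some condition on scale is needed, although none is stated there. To see this, let the $S_j$ be independent fair bits, let $U=0$, and let $X=Y$ be uniform on $\{0,2\}$ and independent of $Z$. For fixed $n$, all distances in $Z$ equal one with probability tending to one. An observation that shares its value of $X$ with $N>k$ others then has $\xi_i=\log((n-1)/N)$. So the estimate is near $\log2$ when $n$ is much larger than $k$.

\section{Examples}\label{examples}

First, let the labels be any finite-valued stationary ergodic process. Given the labels, let the $U_j$ be independent, with the law of $U_j$ determined by $S_j$. Suppose each such law is a point mass or has a density bounded above and away from zero on an interval. The facts in \S\ref{lsi} give Assumption~\ref{A2}.

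For instance, take $d$ fair bits and $d$ uniform variables, all independent, with a rich $\Theta$ and $n=\lceil2^{cd}\rceil$. The threshold for testing is $c=3/4$, and consistent estimation is possible exactly when $c\ge1$. The nearest-neighbor estimator of Theorem~\ref{knn} is inconsistent for every $c$. If the bits are removed, it is still inconsistent for every $c$, while $\hat I_{\rm sel}$ is consistent over $\cQ_\infty$ with $n=\lceil(\log d)^2\rceil$.

Second, consider a latent Gaussian model for mixed data, as in \cite{FLNZ}. Let $(V_j)$ be a stationary Gaussian process. Let $S_j$ record which of finitely many intervals contains $V_j$, and let $U_j$ be a fixed monotone Lipschitz function of $V_j$ with values in $[0,1]$. Conditioning on the labels and on intervals for the $U_j$ restricts the Gaussian vector to a convex set. The log-Sobolev constant is therefore at most a fixed multiple of the largest eigenvalue of the covariance matrix, which is at most $\sum_{|j|<d}|\Cov(V_0,V_j)|$. So Assumption~\ref{A2} holds if the covariances are absolutely summable. Assumption~\ref{A1} holds as soon as $\Cov(V_0,V_j)\log j\to0$, which allows long memory.

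Third, take the detection limits discussed in \cite{MS}. Replacing $U_j$ by $\max\{U_j,c\}$ creates an atom. The map is monotone and $1$-Lipschitz, so it preserves both assumptions. Thus the atom leaves the thresholds unchanged, provided the law of $(X,Y)$ is Lipschitz in the recorded value. If that law may jump at the detection limit, the indicator of detection must be included in the label, and it then contributes to $h_S$.

\section{Conclusion}

In Lipschitz models with a known conditioning process satisfying Assumption~\ref{A1}, the exponential cost of estimating or testing CMI is determined by the entropy rate of the discrete variables. Nearest neighbors pay for the entropy of the continuous variables as well, because they wait for observations that are close in every coordinate.

The results have limits. The Lipschitz constant is held fixed as $d$ grows. The upper bounds for $R\le h_S$, and all upper bounds for $\cQ_2$, use the law of $Z$. We have not determined what happens in those cases when that law is unknown, nor the limit of the risk at the critical rates. Finally, our bounds depend very poorly on the desired accuracy, and $\hat I_{\rm sel}$ searches over subsets of coordinates. The estimators establish the thresholds, and practical versions remain to be found.

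\appendices

\section{Proof of Theorem \ref{main}}\label{pfmain}

\begin{proof}
\textbf{Bias of $\hat T$.} Work in the larger model $\cQ_2$. Fix $s$, regard each $f_l$ as a function of $u$, and take inner products in $L^2(P_s)$. Write $G$ for the integral operator with kernel $G_s$. Put $g_m=f_m$ and $g_l=f_l\,Gg_{l+1}$ for $l<m$. Since $|f_l|\le1$ and $G$ is a contraction, $\|g_l\|\le1$.

The product $F_l=f_1\cdots f_l$ is $lL$-Lipschitz. Put $F_0=1$. For $l<m$ we have $\langle F_{l-1},g_l\rangle=\langle GF_l,g_{l+1}\rangle$, so Lemma~\ref{kernel} gives
\[
|\langle F_{l-1},g_l\rangle-\langle F_l,g_{l+1}\rangle|\le3lL\eps .
\]
Summing over $l$ shows that $\langle1,g_1\rangle$ is within $3m^2L\eps$ of $\int F_m\,dP_s$. By \eqref{psi}, $\E\hat T$ is the sum of $p(s)\langle1,g_1\rangle$ over those $s$ with $p(s)\ge p_0$. Hence
\begin{equation}\label{bias}
|\E\hat T-T|\le3m^2L\eps+\P(p(S)<p_0).
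\end{equation}

\textbf{Variance of $\hat T$.} By Lemma~\ref{kernel}, $|G_s|\le D:=e(d/\eps)^{8K_d/\eps^2}$. For fixed $\eps$, Assumption~\ref{A1} gives $D=e^{o(d)}$. Disjoint tuples give independent values of $\Psi$. Suppose two tuples share exactly $j\ge1$ observations. The product of their values vanishes unless all $2m-j$ observations have the same label vector. Their covariance is therefore at most
\[
D^{2m}\sum_{s:\,p(s)\ge p_0}p(s)^{2-2m}p(s)^{2m-j}\le D^{2m}p_0^{1-j}.
\]
For $n\ge2m$, the fraction of pairs of tuples that share $j$ observations is at most $C_mn^{-j}$, where $C_m$ depends only on $m$. Thus
\begin{equation}\label{var}
\Var(\hat T)\le C_mD^{2m}\sum_{j=1}^mn^{-j}p_0^{1-j}.
\end{equation}

\textbf{Upper bound.} Suppose $R>(1-1/m)h_S$. Choose $\eta>0$ with $R>(1-1/m)(h_S+\eta)$, and put $p_0=e^{-(h_S+\eta)d}$. Then $jR>(j-1)(h_S+\eta)$ for $1\le j\le m$, so the bound \eqref{var} tends to zero. By \eqref{aep}, so does the last term of \eqref{bias}.

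Since $\eps$ is arbitrary, it follows by linearity that for every $F\in\cP_m$ the minimax risk of estimating $\E F(\theta_Z)$ over $\cQ_2$ tends to zero. Also $|\E F(\theta_Z)-I(X;Y|Z)|\le\max_\Theta|F-\iota|$. Therefore
\begin{equation}\label{up}
\limsup\cR_q\le E_m\qquad\text{if }R>\tfrac{m-1}{m}h_S .
\end{equation}

\textbf{Lower bound.} Suppose $R<mh_S/(m+1)$ and $E_m>0$. By the Hahn--Banach and Riesz theorems, there is a signed measure on $\Theta$ of total variation one that annihilates $\cP_m$ and integrates $\iota$ to $E_m$. Since $\cP_m$ contains the constants, its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\pi_1$ and $\pi_0$ that agree on $\cP_m$ and satisfy
\[
\int\iota\,d\pi_1-\int\iota\,d\pi_0=2E_m .
\]
Use the two random models of Lemma~\ref{mix}. In each, the CMI is $\sum_sp(s)\iota(\theta_s)$. Its variance is at most $(\max_\Theta\iota)^2\max_{s\in\cS}p(s)$, which tends to zero. Its means $I_0$ and $I_1$ satisfy $I_1-I_0=2E_m\P(S\in\cS)\to2E_m$. Let $\Delta\to0$ be the total variation distance between the two laws of the sample. The risk of any estimator is at least
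\[
\tfrac12\E_0|\hat I-I_0|+\tfrac12\E_1|\hat I-I_1|-o(1)\ge\tfrac12(I_1-I_0)(1-\Delta)-o(1).
\]
Therefore
\begin{equation}\label{low}
\liminf\cR_q\ge E_m\qquad\text{if }R<\tfrac{m}{m+1}h_S ,
\end{equation}
which is also trivially true if $E_m=0$.

\textbf{Completing the proof.} Part 1 follows from \eqref{up} and \eqref{low}. The increasing union of the $\cP_m$ is an algebra that contains the constants and separates the points of $\Theta$. So $E_m\to0$ by the Stone--Weierstrass theorem. If $R\ge h_S$, then \eqref{up} applies for every $m$, which proves part 2.

Now let $\Theta$ be rich. On the segment $\theta=1+\gamma ab$, $|\gamma|\le1/4$, each member of $\cP_m$ is a polynomial in $\gamma$ of degree at most $m$. On the other hand,
\[
\iota(1+\gamma ab)=\sum_{j\ge2}\frac{(-\gamma)^j}{j(j-1)}\int(ab)^j\,d\mu
\]
has a nonzero coefficient for every even $j$. Polynomials of degree at most $m$ form a closed subspace, so $E_m>0$. If $R<h_S$, then \eqref{low} applies for some $m$. This proves part 3.
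\end{proof}

\section{Proof of Theorem \ref{test}}\label{pftest}

\begin{proof}
\textbf{Part 1.} We may assume that the alternative is nonempty. For every $\theta$ in the compact set $\{\iota\ge\delta/2\}$, there are continuous functions $\phi(x)$ and $\chi(y)$ with nonzero covariance under $\theta$. By compactness, finitely many pairs give
\[
F(\theta):=\sum_l\Cov_\theta(\phi_l(X),\chi_l(Y))^2\ge c>0\qquad\text{on }\{\iota\ge\delta/2\}.
\]
Here $F\in\cP_4$. Under the null hypothesis, $\E F(\theta_Z)=0$. Under the alternative, $\P(\iota(\theta_Z)\ge\delta/2)\ge\delta/(2\max_\Theta\iota)$, so $\E F(\theta_Z)\ge c':=c\delta/(2\max_\Theta\iota)$. App.~\ref{pfmain} shows that $\E F(\theta_Z)$ can be estimated with vanishing risk when $R>3h_S/4$. Reject when the estimate exceeds $c'/2$, and apply Markov's inequality.

\textbf{Part 2.} Let $e_1,e_2$ be independent fair signs, and consider the random density $1+\alpha a+\beta b+\gamma ab$ with
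\[
(\alpha,\beta,\gamma)=(\tau e_1/6,\ \tau e_2/6,\ e_1e_2/36).
\]
Under $\pi_0$, take $\tau=1$. Under $\pi_1$, take $\tau$ uniform on $\{0,\sqrt2\}$ and independent of the signs. All these densities lie in $\Theta$.

Among monomials of degree at most three, only $1,\alpha^2,\beta^2,\gamma^2$ and $\alpha\beta\gamma$ can have nonzero mean. Their means depend on $\tau$ only through $\E\tau^2=1$. So $\pi_0$ and $\pi_1$ agree on $\cP_3$.

A density of this form is a product exactly when $\gamma=\alpha\beta$. This always holds under $\pi_0$ and never holds under $\pi_1$. Let $2\delta>0$ be the least value of $\iota$ on the finite support of $\pi_1$. Apply Lemma~\ref{mix} with $m=3$ and $\theta^*=1$. The first random model always has CMI zero. For large $d$, the second always has CMI at least $2\delta\P(S\in\cS)\ge\delta$. The total variation distance between the two laws of the sample tends to zero, which proves the claim.
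\end{proof}

\section{Proof of Theorem \ref{sel}}\label{pfsel}

\begin{proof}
\textbf{Part 1.} First consider $N$ independent observations from the conditional law given $S=s$. All information quantities refer to this law. Write $o(1)$ for a quantity that tends to zero as $t\to\infty$, uniformly in $d$, $s$ and the member of $\cQ_\infty$.

\emph{Approximation.} Fix $\eps>0$. The convex hull of $\Theta$ is equicontinuous. So there are finitely many points $w_l\in\cX\times\cY$ such that any two of its members satisfy
\[
\|\theta-\theta'\|_\infty\le\eps+\sum_l|\theta(w_l)-\theta'(w_l)| .
\]
Apply Lemma~\ref{junta} to each function $u\mapsto\theta_{s,u}(w_l)/L$, and let $J$ be the union of the resulting sets. Adding coordinates cannot increase the $L^2$ error of a conditional expectation. Choosing the accuracy in the lemma small enough, we obtain, for all large $t$,
\[
|J|\le t,\qquad\E\|\theta_{s,U}-\bar\theta\|_\infty\le2\eps,\qquad\text{where }\bar\theta=\E[\theta_{s,U}\mid C_{J,t}].
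\]
Define $\Delta_J=I(X_t,Y_t;U\mid C_{J,t})$. By data processing,
\[
\Delta_J\le I(X,Y;U\mid C_{J,t})=\E\int(\theta_{s,U}\log\theta_{s,U}-\bar\theta\log\bar\theta)\,d\mu .
\]
The functional $\int\theta\log\theta\,d\mu$ is bounded and uniformly continuous on the convex hull of $\Theta$. Since $\eps$ is arbitrary,
\begin{equation}\label{approx}
\min_{|J|\le t}\Delta_J=o(1).
\end{equation}
Quantizing $X$ and $Y$ has the same effect on $\iota$ as averaging $\theta$ over the product cells. By equicontinuity,
\begin{equation}\label{quant}
I(X_t;Y_t|U)=I(X;Y|U)+o(1).
\end{equation}

\emph{Sampling error.} Let $t\ge2$. There are at most $d^{2t}$ sets $J$ with $|J|\le t$. For each, $(X_t,Y_t,C_{J,t})$ has at most $t^{t+2}$ values. Apply Hoeffding's inequality to every set of values. The probability that some empirical law is farther than $t^{-3}$ from the true law in total variation is at most
\[
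d^{2t}\,2^{t^{t+2}}\exp(-2Nt^{-6})\le2^{2t-t^{t+2}},
\]
because $N\ge t^{t+8}\log d$ and $d\ge2$. The estimate lies in $[0,\log t]$, so this event contributes $o(1)$ to the expected error.

Two laws on at most $M$ points that are within total variation $\delta\le1/2$ have entropies within $\delta\log M-\delta\log\delta-(1-\delta)\log(1-\delta)$. So, off the exceptional event, every empirical entropy used by the estimator is within $o(1)$ of its true value.

\emph{Selection.} Since $H(X_t,Y_t|C_{J,t})=H(X_t,Y_t|U)+\Delta_J$, the choice of $\hat J$ and \eqref{approx} give $\Delta_{\hat J}=o(1)$ off that event. For every fixed $J$, the chain rule gives
\[
I(X_t;Y_t|C_{J,t})-I(X_t;Y_t|U)=I(X_t;U|C_{J,t})-I(X_t;U|Y_t,C_{J,t}).
\]
Both terms on the right lie in $[0,\Delta_J]$. Together with \eqref{quant}, this bounds the expected error in the group by $\omega(N/\log d)$. Here $\omega$ is a bounded function, not depending on $d$, $s$ or the member of $\cQ_\infty$, that tends to zero at infinity.

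\emph{Averaging over groups.} Let $N_1$ be the size of the group containing the first observation. Conditioning on all the labels, we obtain
\[
\E|\hat I_{\rm sel}-I(X;Y|Z)|\le\E\,\omega(N_1/\log d)+n^{-1/2}\max_\Theta\iota .
\]
The last term accounts for replacing $p(s)$ by empirical frequencies. Given $S^1$, the count $N_1-1$ is binomial with parameters $n-1$ and $p(S^1)$. So the hypothesis implies $N_1/\log d\to\infty$ in probability, and the risk tends to zero. The statement about $R>h_S$ follows from \eqref{aep}.

\textbf{Part 2.} Sufficiency is part 1. For necessity, pass to a subsequence on which $n\le A\log d$, with $A>0$ fixed. Put $\nu=\int a^2b^2d\mu\in(0,1]$. Since $(1+x)\log(1+x)\ge x+x^2/4$ for $|x|\le1$,
\begin{equation}\label{quad}
\iota(1+\gamma ab)\ge\nu\gamma^2/4\qquad(|\gamma|\le1/4).
\end{equation}
Fix $0<\delta\le\min\{1/4,L,(4A)^{-1/2}\}$. Compare the model $\theta_u=1$, whose CMI is zero, with the $d$ models
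\[
\theta_u^{(j)}=1+\delta(u_j-\E U_j)\,ab .
\]
Each lies in $\cQ_\infty$ and has CMI at least $I_*:=\nu\delta^2\Var(U_1)/4$.

Let $\Sigma$ be the covariance matrix of $U$. The Poincar\'e inequality bounds its operator norm by $K$, so $\sum_{j,l}|\Sigma_{jl}|\le Kd^{3/2}$. Also $|\Sigma_{jl}|\le1$. The $\chi^2$ divergence of the uniform mixture of the $d$ sample laws from the null sample law is
\[
\frac1{d^2}\sum_{j,l}\left[(1+\nu\delta^2\Sigma_{jl})^n-1\right]\le\frac{(1+\delta^2)^n}{d^2}\sum_{j,l}|\Sigma_{jl}|\le Kd^{-1/4}.
\]
The total variation distance therefore tends to zero, and every estimator has risk at least $I_*/2-o(1)$ along the subsequence.
\end{proof}

\section{Proof of Theorem \ref{knn}}\label{pfknn}

\begin{proof}
Let $P_W(r)$ be the probability of the closed ball of radius $r$, in the coordinates $W$, around the first observation $(x,y,z)$. Define
\[
\Lambda(r)=\frac{P_{XYZ}(r)P_Z(r)}{P_{XZ}(r)P_{YZ}(r)}.
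\]
Lemma~\ref{counts} shows that $\E|\xi_1-\log\Lambda(\rho_1)|\to0$, uniformly over all distributions.

The reference masses of the balls cancel in $\Lambda$, leaving $\Lambda(r)=\bar\theta/(\bar\theta_X\bar\theta_Y)$. Here the bars denote averages of the conditional density and of its two marginals over the corresponding balls, under the product of $\mu$ and the law of $Z$. If the densities in $\Theta$ are strictly positive, compactness bounds them above and away from zero. Three facts then hold uniformly over $d$ and $\cQ_\infty$:
\begin{enumerate}
\item[(i)] $|\log\Lambda(r)|$ is bounded by a constant;
\item[(ii)] as $r\to0$, $\log\Lambda(r)$ converges uniformly to $\log[\theta_z(x,y)/(\theta_{z,X}(x)\theta_{z,Y}(y))]$;
\item[(iii)] $\Lambda(r)=1$ when $r$ is at least the diameters of $\cX$ and $\cY$.
\end{enumerate}
Fact (ii) follows from equicontinuity, because a ball of radius less than one contains a single label vector.

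\textbf{Part 1.} Fix $r\in(0,1)$. Since $\mu$ has full support on a compact set, $P_{XYZ}(r)\ge c_rP_Z(r)$ for a constant $c_r>0$. Cut $[0,1]$ at non-atoms into finitely many intervals shorter than $r$. The quantized process has a finite entropy rate $h\le h_Z$, so $h<R$. The ball around $z$ contains its quantization cell. By the Shannon--McMillan theorem, $P_Z(r)\ge\exp\{-d(h+o_P(1))\}$.

Consequently $nP_{XYZ}(r)/k\to\infty$ in probability. Chebyshev's inequality for the binomial count gives $\P(\rho_1>r)\to0$. By (i), (ii) and symmetry, $n^{-1}\sum_i\xi_i$ differs by $o(1)$ in $L^1$ from the sample mean of the log ratios in (ii). These are independent and bounded, with mean $I(X;Y|Z)$. Taking the positive part cannot increase the error.

\textbf{Part 2.} Choose cut points, none of them atoms, for which the quantized process has entropy rate $h>R$. Call the quantized value of $Z$ its \emph{word}. Choose $\eta>0$ with $R<h-4\eta$. Choose $\beta>0$ so small that every Hamming ball of radius $\beta d$ contains at most $e^{\eta d}$ words. Finally, choose $r\in(0,1)$ so that $U_1$ is within $r$ of a cut point with probability less than $\beta$.

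By the ergodic theorem, with probability tending to one, at most $\beta d$ coordinates of $z$ are within $r$ of a cut point. In that case every point within distance $r$ of $z$ has its word in the Hamming ball of radius $\beta d$ around the word of $z$.

Call a word \emph{heavy} if its probability exceeds $e^{-(h-3\eta)d}$. At most $e^{(h-2\eta)d}$ words lie within Hamming distance $\beta d$ of a heavy word. By the Shannon--McMillan theorem, the word of $z$ has probability at most $e^{-(h-\eta)d}$, except on an event of probability $o(1)$. So it lies that close to a heavy word with probability at most $e^{-\eta d}+o(1)$. Outside these exceptional events,
\[
nP_Z(r)\le ne^{\eta d}e^{-(h-3\eta)d}\to0 .
\]
Hence $\P(\rho_1\le r)\to0$. Facts (i) and (iii) give $\E\hat I_{\rm MS}\le\E|\xi_1|\to0$.

\textbf{Part 3.} Put $r=e^{-R}/4$. Then $\P(\rho_1\le r)\le n(2r)^d\to0$. Let $\delta=\min\{1/4,L/(4\pi)\}$. For a positive integer $M$, consider
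\[
\theta_{s,u}=1+g(u)\,ab,\qquad g(u)=\frac\delta M\sin(2\pi Mu_1)\sin(2\pi Mu_2).
\]
This model lies in $\cQ_\infty$. Its densities lie in $[3/4,5/4]$, so (i) applies. By \eqref{quad}, its CMI is at least $\nu\delta^2/(16M^2)$.

Both marginal densities equal one. The average of $\sin(2\pi Mu)$ over an interval of length at least $r$ is at most $1/(\pi Mr)$ in absolute value. By independence of the coordinates, $|\Lambda(r')-1|\le\delta/(\pi^2r^2M^3)$ for all $r'\ge r$. Since also $\Lambda\ge3/4$, we get
\[
\limsup\E\hat I_{\rm MS}\le\frac{\delta}{r^2M^3}.
\]
For a sufficiently large fixed $M$, this is less than half of $\nu\delta^2/(16M^2)$.
\end{proof}

\section{Auxiliary Lemmas}

We extend a Lipschitz function from $[0,1]^d$ to $\R^d$ by clipping each coordinate to $[0,1]$. The extension is bounded and has the same Lipschitz constant in either norm.

\begin{lem}\label{kernel}
Let $P$ be a law on $[0,1]^d$ satisfying $\LSI(K)$ with $K\ge1$, and let $\eps\in(0,1]$. There is a symmetric kernel with
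\[
|G(u,u')|\le e\,(d/\eps)^{8K/\eps^2}
\]
whose integral operator $G$ is a contraction on $L^2(P)$ and satisfies $\|f-Gf\|\le3\ell\eps$ for every $f$ that is $\ell$-Lipschitz in the Euclidean norm.
\end{lem}

\begin{proof}
Let $U\sim P$, and let $V=U+\zeta$, where $\zeta\sim N(0,\sigma^2I)$ is independent of $U$ and $\sigma=\eps/\sqrt d$. Write $\varphi$ for the density of $\zeta$. The law $Q$ of $V$ has a smooth positive density $w$ and satisfies $\LSI(2K)$.

Let $\mathcal L$ be the nonnegative self-adjoint operator on $L^2(Q)$ associated with the closure of the form $\mathcal E(g)=\int\|\nabla g\|_2^2dQ$ on $C_c^\infty$. Put $H_t=e^{-t\mathcal L}$. We use three standard properties \cite{BGL}: $H_t$ contracts $L^1(Q)$, the domain of the form contains the bounded Lipschitz functions, and the log-Sobolev inequality extends to that domain.

For $u\in[0,1]^d$, put $k_u(v)=\varphi(v-u)/w(v)$. This is a probability density with respect to $Q$. By convexity of $x\mapsto1/x$,
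\[
\|k_u\|^2\le\iint\frac{\varphi(v-u)^2}{\varphi(v-u')}\,dv\,dP(u')=\int e^{\|u-u'\|_2^2/\sigma^2}dP(u')\le e^{d^2/\eps^2}.
\]
For nonzero $g\in L^2(Q)$, Jensen's inequality under the law $g^2dQ/\|g\|^2$ gives
\[
\Ent_Q(g^2)\ge\|g\|^2\log\left(\|g\|^2/\|g\|_{L^1(Q)}^2\right).
\]
Set $y(t)=\log\|H_tk_u\|^2$. Since $\|H_tk_u\|_{L^1(Q)}\le1$, the last display and $\LSI(2K)$ give, for $t>0$,
\[
y'(t)=-\frac{2\mathcal E(H_tk_u)}{\|H_tk_u\|^2}\le-\frac{y(t)}{2K}.
\]
Therefore $y(t_*)\le1$ at $t_*=4K\log(d/\eps)$.

Let $\Pi$ be the spectral projection of $\mathcal L$ onto $[0,\eps^{-2}]$. By the spectral theorem,
\[
\|\Pi k_u\|^2\le e^{2t_*/\eps^2}\|H_{t_*}k_u\|^2\le e\,(d/\eps)^{8K/\eps^2}.
\]
Define $G(u,u')=\langle\Pi k_u,\Pi k_{u'}\rangle$. The Cauchy--Schwarz inequality gives the stated bound.

Let $A:L^2(Q)\to L^2(P)$ be given by $Ag(u)=\langle k_u,g\rangle=\E[g(V)\mid U=u]$. Its adjoint is $A^*f(v)=\E[f(U)\mid V=v]$. Both are contractions, and the operator with kernel $G$ is $A\Pi A^*$.

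Let $f$ be $\ell$-Lipschitz. Then $\E(f(U)-f(V))^2\le\ell^2\sigma^2d=\ell^2\eps^2$. So both $\|f-Af\|_{L^2(P)}$ and $\|f-A^*f\|_{L^2(Q)}$ are at most $\ell\eps$. Also $\|f-\Pi f\|_{L^2(Q)}^2\le\eps^2\mathcal E(f)\le\ell^2\eps^2$. The result follows from
\[
f-A\Pi A^*f=(f-Af)+A(f-\Pi f)+A\Pi(f-A^*f).\qedhere
\]
\end{proof}

\begin{lem}\label{junta}
Let $K\ge1$, and let $P$ be a law on $[0,1]^d$ that satisfies $\LSI(K)$ after conditioning on any product of intervals of positive probability. Let $\eps\in(0,1]$ and $M=\exp(5100K^2/\eps^4)$. If $f$ is $1$-Lipschitz in the maximum norm, there is a set $J$ with $|J|\le M$ such that
\[
\|f-\E[f\mid C_{J,t}]\|_{L^2(P)}\le\eps\qquad\text{for every integer }t\ge32\sqrt K M/\eps^2 .
\]
\end{lem}

\begin{proof}
Put $\sigma=\eps/4$. Let $\zeta$ have independent coordinates with density $\kappa(x)=\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$. This density is $C^1$ on $\R$, with $\int(\kappa')^2/\kappa=\pi^2/\sigma^2$ and $\int|\kappa'|=2/\sigma$. By Rademacher's theorem, $\sum_i|\partial_if|\le1$ Lebesgue-almost everywhere. Define the $C^1$ functions
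\[
\tilde f(u)=\E f(u+\zeta),\qquad g_i(u)=\E|\partial_if(u+\zeta)| .
\]
At every point, $|f-\tilde f|\le\sigma$, $|\partial_i\tilde f|\le g_i$ and $\sum_ig_i\le1$.

The scores $\kappa'(\zeta_j)/\kappa(\zeta_j)$ are orthogonal, each with second moment $\pi^2/\sigma^2$. Moreover,
\[
\partial_jg_i(u)=-\E\left[|\partial_if(u+\zeta)|\,\kappa'(\zeta_j)/\kappa(\zeta_j)\right].
\]
Bessel's inequality and $|\partial_if|\le1$ therefore give $\|\nabla g_i\|_2^2\le\pi^2g_i/\sigma^2$.

Put $v_i=\int g_i\,dP$ and $w_i=\int g_i^2dP\le v_i$. Apply $\LSI(K)$ to $g_i$, and use $x^2\log(1/x^2)\le x$ on $[0,1]$:
\[
w_i\log\frac1{w_i}=\Ent_P(g_i^2)+\int g_i^2\log\frac1{g_i^2}\,dP\le\left(\frac{2K\pi^2}{\sigma^2}+1\right)v_i\le\frac{317K}{\eps^2}v_i .
\]
Let $J=\{i:v_i>1/M\}$. Since $\sum_iv_i\le1$, we have $|J|\le M$. For $i\notin J$ we have $w_i\le1/M$, and so
\begin{equation}\label{tail}
\sum_{i\notin J}\int(\partial_i\tilde f)^2dP\le\sum_{i\notin J}w_i\le\frac{317K}{\eps^2\log M}\le\frac{\eps^2}{16K}.
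\end{equation}

On each grid cell, define $F(u)$ by evaluating $\tilde f$ with the coordinates in $J$ replaced by the center of the cell. Then $|F-f|\le\sigma+1/t\le\eps/2$, and within a cell $F$ does not depend on the coordinates in $J$. Translating the density of $\zeta$ by a vector $v$ changes it by at most $2\|v\|_1/\sigma$ in $L^1$. Since $\|\nabla f\|_1\le1$, it follows that
\[
\|\nabla\tilde f(u)-\nabla\tilde f(u')\|_2\le2\|u-u'\|_1/\sigma .
\]
Within each cell, therefore,
\[
\|\nabla F\|_2\le\Big(\sum_{i\notin J}(\partial_i\tilde f)^2\Big)^{1/2}+\frac{2M}{\sigma t}.
\]
Apply the Poincar\'e inequality in each cell of positive probability, and average over cells. By \eqref{tail},
\[
\|F-\E[F\mid C_{J,t}]\|\le\sqrt K\left(\frac{\eps}{4\sqrt K}+\frac{2M}{\sigma t}\right)\le\frac\eps2 .
\]
Thus $f$ is within $\eps$ of a function of $C_{J,t}$, and its conditional expectation is at least as close.
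\end{proof}

\begin{lem}\label{mix}
Let $\pi_0,\pi_1$ be probability measures on $\Theta$ that agree on $\cP_m$, let $\theta^*\in\Theta$, and suppose $d^{-1}\log n\to R<mh_S/(m+1)$. There are sets $\cS=\cS_d$ with $\P(S\in\cS)\to1$ and $\max_{s\in\cS}p(s)\to0$ that have the following property. For $l=0,1$, form a random model by drawing $\theta_s\sim\pi_l$ independently for $s\in\cS$, putting $\theta_s=\theta^*$ otherwise, and setting $\theta_{s,u}=\theta_s$. These models lie in $\cQ_\infty$, and the total variation distance between the two resulting laws of the sample tends to zero.
\end{lem}

\begin{proof}
Choose $\eta\in(0,h_S)$ with $(m+1)R<m(h_S-\eta)$, and let $\cS=\{s:p(s)\le e^{-(h_S-\eta)d}\}$. By \eqref{aep}, $\P(S\in\cS)\to1$. The probability that some member of $\cS$ occurs more than $m$ times in the sample is at most
\[
n^{m+1}\sum_{s\in\cS}p(s)^{m+1}\le n^{m+1}e^{-m(h_S-\eta)d}\to0 .
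\]
The values of $Z$ have the same law in both models. Condition on values for which no such repetition occurs. The groups are then independent. In a group of size $j\le m$ with label vector in $\cS$, the values of $(X,Y)$ have density $\int\theta^{\otimes j}d\pi_l(\theta)$. This does not depend on $l$, because the priors agree on $\cP_j\subseteq\cP_m$. The other groups also have the same law in both models.
\end{proof}

\begin{lem}\label{counts}
In the notation of App.~\ref{pfknn}, $\E|\xi_1-\log\Lambda(\rho_1)|\le\delta_k$ for every distribution and every $n>k$, where $\delta_k$ depends only on $k$ and tends to zero.
\end{lem}

\begin{proof}
Condition on the first observation and fix $W$. By the quantile transform, the numbers of other observations in the balls of radius $r$, jointly in $r$, can be represented as the numbers of $n-1$ independent uniform variables that are at most $P_W(r)$. This remains valid when there are ties.

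The uniform order statistics can be written as $\Gamma_j/\Gamma_n$, where the $\Gamma_j$ are partial sums of independent standard exponential variables. Put $D_k=\sup_{j\ge k}|\log(\Gamma_j/j)|$. If a ball contains exactly $j\ge k$ of the other observations, then $\Gamma_j/\Gamma_n\le P_W(r)\le\Gamma_{j+1}/\Gamma_n$. Hence
\[
|\log(nP_W(r)/j)|\le2D_k+1/k .
\]
This holds simultaneously for all such radii, and in particular for $r=\rho_1$. Sum over the four choices of $W$, and use $|\psi(j)-\log j|\le1/j$. This gives the claimed bound with $\delta_k=8\E D_k+8/k$.

By the strong law of large numbers, $D_k\to0$ almost surely. Chernoff's bound gives $\P(|\log(\Gamma_j/j)|>x)\le2e^{-j(x-1)}$ for $x>1$, so $D_1$ is integrable. Dominated convergence gives $\delta_k\to0$.
\end{proof}

\end{document}
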